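# A Computational Barrier for Sparse Principal Component Analysis in the Non-interactive Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many users a polynomial-time $(\epsilon,\delta)$-locally private protocol needs for sparse PCA. The records lie in the unit ball of $\mathbb R^p$, and the principal subspace has fixed dimension $k$, at most $s$ nonzero rows, and eigengap $\gamma$. For polynomially related parameters and small $\delta$, and up to factors $s^{o(1)}$, exhaustive search needs $s/(\epsilon\gamma)^2$ users. Assuming the planted sparse vector conjecture of Mao and Wein, we prove that polynomial-time non-interactive protocols need
$$\frac{s+\min\{s^2,\;p,\;1/\gamma\}}{\epsilon^2\gamma^2}$$
users, whatever local randomizers they use. We give a protocol that matches this bound. For $k=1$, we also give a polynomial-time sequentially interactive protocol with $s/(\epsilon\gamma)^2$ users, which is statistically optimal. Under the conjecture, interaction therefore brings a purely computational advantage on this class. The main tool is an unconditional theorem: short independent messages about $O(\log d)$ random rotations of $\mathbb R^d$ reveal almost nothing about the first $d/2$ columns of their product.

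## 1 Introduction

Principal component analysis (PCA) is often applied to records whose owners do not trust a central curator. In local differential privacy (LDP), each user randomizes her own record before releasing it. Deployed systems favor the non-interactive version, in which all randomizers are fixed before any message is seen.

[Wang and Xu, 2019] studied PCA in this model. For a $k$-dimensional principal subspace with $s$ nonzero rows, their lower bound is linear in $s$. Their efficient algorithm, a semidefinite relaxation applied to a noisy covariance matrix, has error quadratic in $s$. They asked whether the resulting factor $s/k$ can be removed. Exhaustive search over supports removes it (Proposition 1), so the substance of the question is computational.

The familiar hardness of sparse PCA does not answer it. For records in the unit ball, ordinary PCA on the raw sample has squared error $O(1/(n\gamma^2))$, whatever $s$ and $p$ are. All the difficulty comes from the privacy mechanism, and the designer chooses that mechanism. She may hash, sketch or encode the records to make decoding easy. A hardness proof has to defeat every such choice. This leads to our main question.

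**How many users does locally private sparse PCA need when the protocol must run in polynomial time, and does interaction change the answer?**

Our contributions are as follows.

1. We reduce the planted sparse vector problem to non-interactive LDP sparse PCA with arbitrary randomizers (Theorem 1). Under the planted sparse vector conjecture, efficient protocols need $n\epsilon^2\gamma^2\ge\min\{s^2,p,1/\gamma\}^{1-o(1)}$, for fixed $k$, polynomially related parameters and small $\delta$ (Theorem 2). When $p$ and $1/\gamma$ are at least $s^2$, no efficient mechanism then avoids the quadratic dependence on $s$.
2. We give an efficient non-interactive protocol that matches this threshold for fixed $k$. Above the threshold it has the same error bound as exhaustive search (Theorem 3). When $1/\gamma\ll\min\{s^2,p\}$, it beats the $s^2$ barrier by using a different mechanism.
3. For $k=1$, we give an efficient sequentially interactive protocol that needs only $n\epsilon^2\gamma^2=\tilde O(s)$ (Theorem 4).

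The table shows the value of $n\epsilon^2\gamma^2$ that is necessary and sufficient for constant accuracy. It is for $k=1$, in the regime (3) below, up to factors $s^{o(1)}$.

| | Unlimited time | Polynomial time |
|---|---|---|
| Sequentially interactive | $s$ | $s$ |
| Non-interactive | $s$ | $s+\min\{s^2,p,1/\gamma\}$ |

Only the lower bound in the bottom right entry uses the conjecture.

## 2 Related Work

**Private sparse PCA.** The closest work is [Wang and Xu, 2019]. It combines the Gaussian perturbation of [Dwork et al., 2014] with the Fantope relaxation of [Vu et al., 2013], which gives squared error $\tilde O(s^2/(n\epsilon^2\gamma^2))$. Their statement carries an extra factor $\lambda_1^2$. The injected noise does not shrink with $\lambda_1$, so we read it as a statement for $\lambda_1$ of constant order. [Ge et al., 2018] analyze an interactive, distributed truncated power method. [Kumar et al., 2026] study sparse PCA in the central model.

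**Computational gaps.** Without privacy, the gap between $s$ and $s^2$ was derived from planted clique by [Berthet and Rigollet, 2013] and [Wang et al., 2016]. [Georgiev and Hopkins, 2022] obtain gaps in the central model through robustness. [d'Orsi et al., 2020] use planted sparse vectors as hard instances for adversarially perturbed sparse PCA. In our setting the samples are uncorrupted, the non-private problem is easy, and the algorithm chooses the observation channel.

**Interaction.** The separations in [Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Acharya et al., 2022] are information-theoretic. We know of no earlier natural LDP estimation problem where interaction was shown to help only computationally.

**Techniques.** Hiding a global property in a cycle of local pieces is familiar from streaming lower bounds [Verbin and Yu, 2011; Li and Woodruff, 2016]. Bounding the mixing of products through representations goes back to [Diaconis and Shahshahani, 1981]; see also [Gowers, 2008]. Our sketch-then-decode step follows the nested measurements of [Bahmani and Romberg, 2015]. Refining a rough estimate by a nonconvex iteration follows [Wang et al., 2014]. The interactive protocol builds on the noisy power method [Hardt and Price, 2014] and on thresholding the output of Oja's algorithm [Kumar and Sarkar, 2024].

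## 3 Preliminaries

We write $c,C$ for positive absolute constants that may change from line to line, and $\|\cdot\|$ for the Euclidean or operator norm. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $L=\log(2np/\delta)$.

### 3.1 Local Differential Privacy and Efficient Protocols

A randomizer $Q$ is $(\epsilon,\delta)$-LDP if $Q(S\mid x)\le e^\epsilon Q(S\mid x')+\delta$ for all $S,x,x'$. User $i$ sends one message drawn from $Q_i(\cdot\mid X_i)$. In a *non-interactive* protocol, the $Q_i$ depend only on public coins. In a *sequentially interactive* protocol, they may also depend on earlier messages. The *transcript* consists of the coins and the messages.

A protocol is *efficient* if, given the parameters, its randomizers and its server run in time $\mathrm{poly}(n,p)$. As usual for Gaussian reductions, we allow real arithmetic, Gaussian sampling and standard matrix factorizations.

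### 3.2 Locally Private Sparse PCA

**Definition 1.** $\mathcal P(p,s,k,\gamma)$ is the class of mean-zero distributions on the unit ball of $\mathbb R^p$ whose covariance $\Sigma$ satisfies $\lambda_k-\lambda_{k+1}\ge\gamma$, and whose matrix $V\in\mathbb R^{p\times k}$ of leading eigenvectors has at most $s$ nonzero rows.

The loss of an orthonormal $U\in\mathbb R^{p\times k}$ is $\|\sin\Theta(U,V)\|_F^2=\frac12\|UU^T-VV^T\|_F^2$. A protocol is *accurate* if, for every distribution in the class, its loss is at most $0.01$ with probability at least $3/4$. We use the standard curvature inequality
$$\operatorname{tr}(V^T\Sigma V)-\operatorname{tr}(U^T\Sigma U)\ge\gamma\|\sin\Theta(U,V)\|_F^2. \tag{1}$$

Suppose each user sends $X_iX_i^T$ plus symmetric Gaussian noise of entrywise standard deviation $C\sqrt{\log(2/\delta)}/\epsilon$. This is $(\epsilon/2,\delta/2)$-LDP. Write the average as $\tilde S=\Sigma+E$. The sampling part of $E$ has expected squared Frobenius norm at most $1/n$. Gaussian tail bounds and a union bound therefore give, with probability $0.99$,
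$$\max_{|I|,|I'|\le s}\|E_{I,I'}\|\le\xi,\qquad \max_{i,j}|E_{ij}|\le\frac{\xi}{\sqrt s},\qquad \|E\|\le\xi\sqrt{\frac ps},\tag{2}$$
where $\xi=C\sqrt{s\log p\,\log(2/\delta)/(n\epsilon^2)}$.

The statistical baseline follows by standard arguments.

**Proposition 1.** Maximizing $\operatorname{tr}(U^T\tilde SU)$ over orthonormal $U$ with at most $s$ nonzero rows has loss at most $16k\xi^2/\gamma^2$ with probability $0.99$. Conversely, suppose $s\ge\max\{2k,C\}$, $k\gamma\le1$ and $n\delta\le0.01$. Then every accurate sequentially interactive protocol has $n\epsilon^2\gamma^2\ge cs$.

Our asymptotic statements refer to the following regime, where $k$, $\epsilon$ and the rationals $a\ge1$, $b>0$ are fixed:
$$s\to\infty,\qquad p=\lceil s^a\rceil,\qquad\gamma=s^{-b},\qquad\delta=s^{-2b-3}. \tag{3}$$

### 3.3 The Planted Sparse Vector Problem

Let $v\in\mathbb R^N$ have independent entries, each standard Gaussian with probability $\rho$ and zero otherwise. We are given a random orthonormal basis of the span of $v$ and $r_0-1$ independent standard Gaussian vectors. [Mao and Wein, 2021] recover $v$ efficiently when $r_0\rho\ll\sqrt N$. When $r_0\rho\gg\sqrt N$, they prove that low-degree tests fail, and they conjecture that consistent estimation is impossible in polynomial time. We need the following case.

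**Conjecture 1.** Fix $\beta\in(0,1/4)$, and let $r_0=\lceil N^{1-\beta}\rceil$ and $\rho=N^{-1/2+2\beta}$. No randomized polynomial-time algorithm estimates $\pm v/\|v\|$ with error $o(1)$ and probability $1-o(1)$ along an infinite sequence of $N$.

## 4 Non-interactive Case

### 4.1 Class of Hard Distributions

Let $r$ be large, and put
$$d=2r,\qquad q=\lceil C_0\log d\rceil,\qquad N=r+qd,$$
where $C_0$ is the constant of Lemma 3. We call such an $N$ *admissible*. Write $x\in\mathbb R^N$ as $(x_0,x_1,\dots,x_q)$, with $x_0\in\mathbb R^r$ and the other blocks in $\mathbb R^d$. Let $J$ consist of the first $r$ columns of $I_d$.

Given $O=(O_1,\dots,O_q)\in SO(d)^q$ and an orthonormal $H\in\mathbb R^{d\times r}$, define a cycle of linear constraints:
$$K_1x=x_1-O_1Jx_0,\qquad K_tx=x_t-O_tx_{t-1}\ \ (2\le t\le q),\qquad K_{q+1}x=x_q-Hx_0 .$$
For an orthogonal $N\times N$ matrix $R$, put $\Sigma_t=I-\frac14R^TK_t^TK_tR$. Then $\frac12I\preceq\Sigma_t\preceq I$. Assume
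$$\theta:=40\gamma N(q+1)^3\le1,\qquad k\le N,\qquad N+k-1\le p. \tag{4}$$

A record from the distribution $P(O,H,R)$ is generated as follows. Draw a *type* $t$ uniformly from $\{1,\dots,q+1\}$. Draw $g$ from $\theta\,\mathcal N(0,\Sigma_t)+(1-\theta)\,\mathcal N(0,I)$. Output
$$X=\frac1{\sqrt{4N}}\big(g\,\mathbf 1\{\|g\|^2\le2N\},\ \text{$k-1$ independent random signs},\ 0,\dots,0\big)\in\mathbb R^p .$$

Define the isometry $\Gamma:\mathbb R^r\to\mathbb R^N$ by
$$\Gamma w=(w,\ O_1Jw,\ \dots,\ O_q\cdots O_1Jw)/\sqrt{q+1}.$$
For a unit vector $w$, we close the cycle in two ways:
$$H^+=O_q\cdots O_1J,\qquad H_w^-=H^+(2ww^T-I).$$
With $H^+$, the constraints vanish on all of $\operatorname{col}(\Gamma)$. With $H^-_w$, only the direction $\Gamma w$ survives.

**Lemma 1.** Let $v=R^T\Gamma w$ have at most $s-k+1$ nonzero entries. Then $P(O,H^-_w,R)\in\mathcal P(p,s,k,\gamma)$, with principal subspace $\operatorname{span}(v,e_{N+1},\dots,e_{N+k-1})$.

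Given only a subspace $\mathcal V$ containing $v$, one can rotate $\mathcal V$ onto $\operatorname{col}(\Gamma)$ and sample from the distribution with $H^+$. We will show that a non-interactive protocol cannot tell it from the distribution with $H^-_w$, on which it must find $v$.

### 4.2 Main Results

The first theorem is unconditional.

**Theorem 1.** Let $N$ be large and admissible, and assume (4). There is a polynomial-time sampler that takes an $r$-dimensional subspace $\mathcal V\subset\mathbb R^N$ and outputs $n$ records, with the following property.

Let $v$ be any unit vector with at most $s-k+1$ nonzero entries, and let $\mathcal V$ be a uniformly random subspace containing $v$. There is a random $P\in\mathcal P(p,s,k,\gamma)$, with principal subspace $\operatorname{span}(v,e_{N+1},\dots,e_{N+k-1})$, such that for every non-interactive $(\epsilon,\delta)$-LDP protocol, the transcripts on the sampler's records and on $n$ i.i.d. records from $P$ are within total variation distance
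$$C\,\frac{(1+n\epsilon^2\gamma^2)\log^9N}{N}+2n\delta .$$

**Theorem 2.** Assume Conjecture 1. In regime (3), every efficient and accurate non-interactive $(\epsilon,\delta)$-LDP protocol has
$$n\epsilon^2\gamma^2\ge\big(s+\min\{s^2,p,1/\gamma\}\big)^{1-o(1)} .$$

**Remark 1.** The distributions of Section 4.1 are sub-Gaussian relative to their covariance, with an absolute constant. The computational term $\min\{s^2,p,1/\gamma\}$ therefore persists under a sub-Gaussian assumption of the kind made in [Wang and Xu, 2019]. The converse in Proposition 1 uses the full unit-ball class.

We next give a matching protocol. For a matrix $A$, let $\|A\|_{2,1}$ be the sum of its row norms, and let $\|A\|_\star=\|A\|_F+\|A\|_{2,1}/\sqrt s$. Let $\operatorname{sgn}(A)$ be $A$ with each nonzero row normalized.

> **Algorithm 1: Sketch, decode and refine**
>
> 1. Each user sends her perturbed $X_iX_i^T$ as in Section 3.2. The server forms $\tilde S$.
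> 2. For each scale $\ell\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $\ell\le4$, put $m_\ell=\lceil C_1(k\ell/\gamma^2+sL)\rceil$. Let $\Psi_\ell$ be a public $m_\ell\times p$ matrix of independent $\mathcal N(0,1/m_\ell)$ entries. In the same message, each user sends $\Psi_\ell X_iX_i^T\Psi_\ell^T\,\mathbf 1\{\|\Psi_\ell X_i\|\le2\}$ plus symmetric Gaussian noise of standard deviation $CL/\epsilon$. Call the average $\tilde A_\ell$.
> 3. The server initializes $U$ according to which of $s^2$, $kp$, $k^2/\gamma$ is smallest.
>    - (a) For $s^2$: maximize $\langle\tilde S,Y\rangle-\frac{\xi}{\sqrt s}\sum_{ij}|Y_{ij}|$ over $0\preceq Y\preceq I$ with $\operatorname{tr}Y=k$, and take the top $k$ eigenvectors of $Y$.
>    - (b) For $kp$: take the top $k$ eigenvectors of $\tilde S$.
>    - (c) For $k^2/\gamma$: let $\ell$ be the smallest scale that is at least $\lambda_k(\tilde A_\gamma)$. Decode each of the top $k$ eigenvectors of $\tilde A_\ell$ by $\lceil\log_2n\rceil$ iterations of CoSaMP, with matrix $\Psi_\ell$ and sparsity $s$. Orthonormalize the results.
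> 4. Put $\eta=\xi^2/p^2$. Repeat $\lceil2\log(\gamma^2/\xi^2)/(\eta\gamma)\rceil$ times: set $G=\tilde SU-\frac{2\xi}{\sqrt s}\|U\|_\star\operatorname{sgn}(U)$, and replace $U$ by an orthonormal basis of $\operatorname{col}(U+\eta(I-UU^T)G)$.

**Theorem 3.** Algorithm 1 is non-interactive and $(\epsilon,\delta)$-LDP. Suppose
$$n\epsilon^2\gamma^2\ge CL^3\big(ks+\min\{s^2,\ kp,\ k^2/\gamma\}\big). \tag{5}$$
Then it is efficient, and for every $P\in\mathcal P(p,s,k,\gamma)$, with probability at least $0.9$,
$$\|\sin\Theta(U,V)\|_F^2\le O\Big(\frac{ks\log p\,\log(2/\delta)}{n\epsilon^2\gamma^2}\Big).$$

**Remark 2.** For fixed $k$, Theorems 2 and 3 settle the question about the factor $s/k$, given Conjecture 1. Above the threshold, the factor disappears from the error. Polynomially below it, efficient protocols cannot reach even constant accuracy. The exact threshold for growing $k$ remains open.

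## 5 Interactive Case

Now let $k=1$, with leading eigenvector $v$. Let $\|u\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $u$ in absolute value. Let $[z]_b$ denote $z$ clipped to $[-b,b]$.

> **Algorithm 2: Clipped Oja iteration**
>
> 1. Draw a public $u_0\sim\mathcal N(0,I_p)$, and put $\eta=8L/(n\gamma)$.
> 2. For $t=0,\dots,n-1$, put $b_t=1000\sqrt L\,\|u_t\|_{(s)}$. User $t+1$ sends
> $$Z_{t+1}=X_{t+1}[\langle X_{t+1},u_t\rangle]_{b_t}+\mathcal N(0,\ CLb_t^2\epsilon^{-2}I_p).$$
> The server sets $u_{t+1}=u_t+\eta Z_{t+1}$.
> 3. Keep the $s$ largest entries of $u_n$ in absolute value, and normalize to get $\hat v$.

**Theorem 4.** Algorithm 2 is efficient, sequentially interactive and $(\epsilon,\delta)$-LDP. If $n\epsilon^2\gamma^2\ge CsL^5$, then for every $P\in\mathcal P(p,s,1,\gamma)$, with probability at least $0.9$,
$$\sin^2\Theta(\hat v,v)\le O\Big(\frac{sL^4}{n\epsilon^2\gamma^2}\Big).$$

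Proposition 1 and Theorems 2–4 together give the table in Section 1.

## 6 Proofs

### 6.1 Regular Randomizers and Proposition 1

Call a randomizer *regular* if its densities with respect to some fixed probability measure $\mu$ lie in $[e^{-\epsilon},e^\epsilon]$. Its output densities under input laws $P,P'$ then satisfy, pointwise,
$$f_P\ge1/e,\qquad|f_P-f_{P'}|\le3\epsilon\,\mathrm{TV}(P,P'). \tag{6}$$
The following fact is standard.

**Lemma 2.** Every $(\epsilon,\delta)$-LDP randomizer is, on each input, within total variation $\delta$ of a regular one.

*Proof.* Take $\mu=Q(\cdot\mid0)$. Discard the singular part of $Q(\cdot\mid x)$, and clip its density to $[e^{-\epsilon},e^\epsilon]$. By privacy, this removes mass $\alpha_+\le\delta$ and adds mass $\alpha_-\le\delta$. Restore total mass one by a convex combination with the constant $e^\epsilon$ or $e^{-\epsilon}$. The total $L^1$ change is at most $\alpha_++\alpha_-+|\alpha_+-\alpha_-|\le2\delta$. ∎

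*Proof of Proposition 1.* Let $U$ be the maximizer, and put $\varsigma=\|\sin\Theta(U,V)\|_F$. The matrix $UU^T-VV^T$ has rank at most $2k$ and is supported on at most $2s$ rows and columns. By (1) and (2),
$$\gamma\varsigma^2\le\langle E,UU^T-VV^T\rangle\le2\xi\sqrt{2k}\cdot\sqrt2\,\varsigma .$$

For the converse, take $e^{cs}$ unit vectors $v$ supported on coordinates $k,\dots,s$, with pairwise inner products at most $1/2$ in absolute value. Let $P_v$ put mass $\gamma/2$ on each of $\pm e_1,\dots,\pm e_{k-1},\pm v$, and the rest on $0$. These laws belong to the class and are within total variation $\gamma$ of each other.

Make the randomizers regular, at a cost of $n\delta$ in success probability. By (6) and the chain rule, any two transcript laws have Kullback–Leibler divergence at most $Cn\epsilon^2\gamma^2$. An accurate output identifies $v$, so Fano's inequality gives the claim. ∎

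### 6.2 Short Messages Hide a Product of Rotations

We use concentration on $SO(d)$ [Meckes, 2019]. If $O$ is Haar distributed and $f$ is 1-Lipschitz in Frobenius norm, then
$$\Pr(|f(O)-\mathbb Ef|>x)\le2e^{-cdx^2},\qquad\operatorname{Var}f(O)\le C/d. \tag{7}$$

Call a channel $Q$ on $SO(d)$ *$m$-bounded* if there is a probability measure $\nu$ with $Q(\cdot\mid O)\le e^m\nu$ for all $O$. For example, any channel that outputs $m$ bits is $m$-bounded.

**Lemma 3.** There are constants $c_0,C_0$ such that the following holds for large $d$, $m\le c_0d^2$ and $q\ge C_0\log d$. Let $O_1,\dots,O_q$ be independent Haar elements of $SO(d)$. Let $M=(M_1,\dots,M_q)$ be obtained by passing them through independent $m$-bounded channels. Then $(M,O_q\cdots O_1e_1)$ is within total variation $d^{-2}$ of $(M,u)$, where $u$ is an independent uniform unit vector.

*Proof.* Let $D_j$ be the dimension of the space of spherical harmonics of degree $j\ge1$. We have
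$$\max\{d,j+1\}\le D_j\le\min\{d^j,(j+1)^d\}.$$
Let $Y_j(x)\in\mathbb R^{D_j}$ list the values at $x$ of an orthonormal basis of this space. Then $\|Y_j(x)\|^2=D_j$ and $Y_j(Ox)=\pi_j(O)Y_j(x)$, where $\pi_j$ is an irreducible orthogonal representation. For fixed $j$, put
$$T_t=\mathbb E[\pi_j(O_t)\mid M_t],\qquad\eta_j=\max_t\,\mathbb E\|T_t\|_F^2/D_j .$$

*Step 1: two steps contract.* For a fixed vector $z$, Jensen's inequality and Schur's lemma give
$$\mathbb E[(T_tz)(T_tz)^T]\preceq\mathbb E[\pi_j(O_t)zz^T\pi_j(O_t)^T]=\|z\|^2I/D_j .$$
The $T_t$ are independent, so $\mathbb E\|T_{t+1}T_tz\|^2\le\eta_j\|z\|^2$. Also $\|T_t\|\le1$.

Put $y=O_q\cdots O_1e_1$. The $O_t$ remain independent given $M$, so $\mathbb E[Y_j(y)\mid M]=T_q\cdots T_1Y_j(e_1)$. By Parseval's identity,
$$\mathbb E\,\chi^2\big(\mathrm{law}(y\mid M)\,\big\|\,\mathrm{uniform}\big)\le\sum_{j\ge1}D_j\,\eta_j^{\lfloor q/2\rfloor}. \tag{8}$$

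*Step 2: a character bound.* Let $\psi_j$ be the supremum of $|\operatorname{tr}\pi_j(h)|/D_j$ over $h\in SO(d)$ with $|\operatorname{tr}h|\le d/4$. Fix such an $h$. Let $u$ be uniform on $S^{d-1}$, and put $\tau=\langle u,hu\rangle$. Let $\zeta$ be a coordinate of an independent uniform point of $S^{d-2}$. The addition formula and Laplace's integral for Gegenbauer polynomials give
$$\operatorname{tr}\pi_j(h)/D_j=\mathbb E\big(\tau+i\sqrt{1-\tau^2}\,\zeta\big)^j .$$
Its modulus is at most $\mathbb Ee^{-jW/2}$, where $W=(1-\tau^2)(1-\zeta^2)$.

The matrices $I\pm(h+h^T)/2$ have eigenvalues in $[0,2]$ and trace at least $3d/4$. Each therefore has at least $d/4$ eigenvalues of size at least $1/4$. For a rank-$l$ projector $\Pi$, the Beta tail bound is $\Pr(\|\Pi u\|^2\le x)\le(exd/l)^{l/2}$.

If $W\le x$, then one of $1-\tau$, $1+\tau$, $1-\zeta^2$ is at most $\sqrt x$. Hence, for every $x>0$,
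$$\psi_j\le e^{-jx/2}+3(16e\sqrt x)^{d/8}.$$
Taking $x=(16e^2)^{-2}$ gives $\psi_j\le e^{-cj}+3e^{-d/8}$. For $j>d^2$, taking $x=j^{-1/4}$ gives $\psi_j\le4(j+1)^{-cd}$. For $j\le d^2$, we have $\log D_j\le3\min\{j,d\}\log d$. Together these show that, for all $j\ge1$,
$$\psi_j\le\min\{1-c,\ 4D_j^{-c/\log d}\}. \tag{9}$$

*Step 3: bounding $\eta_j$.* Given $M_t$, draw $O,O'$ independently from the posterior of $O_t$, and put $h=O^TO'$. Then $\mathbb E\|T_t\|_F^2=\mathbb E\operatorname{tr}\pi_j(h)$.

Let $f(z\mid O)\le e^m$ be the channel density with respect to $\nu$, and let $\bar f(z)$ be its Haar average. The density of $h$ with respect to Haar measure is
$$\iint\frac{f(z\mid O)\,f(z\mid Oh)}{\bar f(z)}\,dO\,\nu(dz)\le e^m .$$
Under Haar measure, $\mathbb E(\operatorname{tr}\pi_j)^2=1$. Thus $\eta_j\le e^m/D_j$, which is at most $D_j^{-1/2}$ if $D_j\ge e^{2c_0d^2}$.

Suppose instead that $D_j<e^{2c_0d^2}$. The trace is $\sqrt d$-Lipschitz and has Haar mean zero. For small $c_0$, (7) gives
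$$\Pr(|\operatorname{tr}h|>d/4)\le2e^{m-cd^2}\le e^{-2c_0d^2}\le1/D_j .$$
By (9), $\eta_j\le\psi_j+1/D_j\le\min\{1-c,\ 5D_j^{-c/\log d}\}$. A weighted geometric mean of these two bounds removes the factor 5, at the cost of a smaller $c$.

In both cases $\eta_j\le D_j^{-c/\log d}$. For large $C_0$, the sum in (8) is then at most $\sum_jD_j^{-6}\le d^{-4}$. Since $\mathrm{TV}\le\sqrt{\chi^2}$, the lemma follows. ∎

**Lemma 4.** In the setting of Lemma 3, suppose $m\le c_0d^2/4$ and $r\le d/2$. Let $F$ consist of the first $r$ columns of $O_q\cdots O_1$. Then $(M,F)$ is within total variation $2/d$ of $M$ paired with an independent uniform orthonormal frame. In particular, $\mathrm{TV}((M,F),(M,-F))\le4/d$.

*Proof.* Let $y_1,\dots,y_r$ be the columns, and fix $0\le i<r$. Condition on the trajectories $O_t\cdots O_1e_l$ for all $t\le q$ and $l\le i$. For each $t$, complete these $i$ vectors to a matrix $B_t\in SO(d)$, with $B_0=I$. Then
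$$O_t=B_t(I_i\oplus O_t')B_{t-1}^T,$$
where the $O'_t$ are independent and Haar on $SO(d-i)$. The channels remain $m$-bounded as functions of $O_t'$.

Apply Lemma 3 in dimension $d-i\ge d/2$, and average over the trajectories. In the tuple $(M,y_1,\dots,y_{i+1})$, we may replace $y_{i+1}$ by a fresh uniform unit vector orthogonal to $y_1,\dots,y_i$, at a cost of $4/d^2$ in total variation. Summing over $i$ proves the first claim. The second holds because a uniform frame has the same law as its negative. ∎

### 6.3 Proof of Theorem 1

*Proof of Lemma 1.* Take $H=H_w^-$. Every $K_t$ annihilates $\Gamma w$. For any $x$, put $\alpha=\sum_t\|K_tx\|$. Telescoping gives
$$\|x_t-O_t\cdots O_1Jx_0\|\le\sum_{l\le t}\|K_lx\|.$$
Adding the last constraint gives
$$2\|x_0-\langle w,x_0\rangle w\|=\|(H^+-H^-_w)x_0\|\le\alpha .$$
So each block of $x$ is within $3\alpha/2$ of the corresponding block of $\sqrt{q+1}\,\langle w,x_0\rangle\Gamma w$. For $x\perp\Gamma w$, it follows that
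$$\|x\|^2\le\tfrac94(q+1)\alpha^2\le\tfrac94(q+1)^2\sum_t\|K_tx\|^2 .$$
The average of the $\Sigma_t$ thus has top eigenvector $v$, top eigenvalue 1, and gap at least $1/(9(q+1)^3)$.

Truncation at $\|g\|^2\le2N$ changes this matrix by at most $e^{-cN}$ in operator norm. It keeps $v$ an exact eigenvector, because each truncated component is invariant under reflection in $v^\perp$. The isotropic component contributes a multiple of $I$.

After mixing and scaling, the gap on the first $N$ coordinates is at least $\theta/(40N(q+1)^3)=\gamma$. The sign coordinates have variance $1/(4N)$, which is at least the variance along $v$. Finally, $X$ is symmetric and $\|X\|^2\le3/4$. ∎

*The sampler.* Draw independent Haar rotations $O_1,\dots,O_q$. Draw $R$ uniformly among the orthogonal maps with $R\mathcal V=\operatorname{col}(\Gamma)$. Output $n$ records from $P(O,H^+,R)$.

For the analysis, define $w$ by $Rv=\Gamma w$, and let $P=P(O,H^-_w,R)$. By Lemma 1, $P$ has the required properties. It remains to compare the transcripts. By Lemma 2 we may assume that all randomizers are regular, at a total cost of $2n\delta$.

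*Step 1: conditional independence.* Given $O$, the law of $R$ is supported on $\{R:Rv\in\operatorname{col}(\Gamma)\}$. It is invariant under the stabilizer of $\operatorname{col}(\Gamma)$ acting on the left, and under the stabilizer of $v$ acting on the right. This action is transitive, so the invariant law is unique. Hence $w$ is uniform and independent of $O$. Moreover, given $(O,w)$, the matrix $R$ is uniform subject to $Rv=\Gamma w$.

Condition on $\Gamma w$, on $R$, on the public coins and on all the types. By the previous paragraph, $R$ carries no information about $O$ beyond $\Gamma w$. Choose:

- an orthogonal $r\times r$ matrix $A$ with first column $w$;
- $B_0\in SO(d)$ with $B_0J=JA$;
- for $t\ge1$, $B_t\in SO(d)$ with first column $O_t\cdots O_1Jw$.

These can all be chosen as functions of $\Gamma w$. Then $O_t=B_t(1\oplus O'_t)B_{t-1}^T$, where the $O'_t$ are independent and Haar on $SO(d-1)$. Let $F$ consist of the first $r-1$ columns of $O'_q\cdots O'_1$. We have
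$$H^+A=B_q(1\oplus F),\qquad H_w^-A=B_q(1\oplus(-F)).$$

For $t\le q$, let $M_t$ collect the messages of the users of type $t$. In both experiments, $M_t$ is produced from $O'_t$ alone, by the same channel. The messages of type $q+1$ are produced by a common channel, from $F$ in one experiment and from $-F$ in the other. It therefore suffices to bound $\mathrm{TV}((M,F),(M,-F))$.

*Step 2: each user reveals little.* Let user $i$ have type $t\le q$. Let $f_i(z\mid O'_t)$ be her message density with respect to $\mu_i$, and let $\bar f_i$ be its Haar average.

The map $O'_t\mapsto\Sigma_t$ is $C$-Lipschitz in Frobenius norm. By Pinsker's inequality, centered Gaussians with covariances $\Sigma,\Sigma'$ between $I/2$ and $I$ are within total variation $C\|\Sigma-\Sigma'\|_F$. By (6), $f_i(z\mid\cdot)$ is thus $C\theta\epsilon$-Lipschitz for every $z$. Define
$$\chi_i=\int\frac{(f_i(z\mid O'_t)-\bar f_i(z))^2}{\bar f_i(z)}\,\mu_i(dz).$$
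Then (7) gives $\mathbb E\chi_i\le C\theta^2\epsilon^2/d$.

*Step 3: truncation.* Put $m=c_0(d-1)^2/4-1$. Let $\Lambda_t=\prod_if_i(Z_i\mid O'_t)/\bar f_i(Z_i)$, where $Z_i$ is the message of user $i$ and the product runs over users of type $t$. Then
$$\mathbb E[\Lambda_t\mid O'_t]=\prod_i(1+\chi_i)\le e^{\sum_i\chi_i}.$$
Apply Markov's inequality first to the sum of all the $\chi_i$, at level $m/2$, and then to each $\Lambda_t$. This gives
$$\kappa:=\Pr\big(\max_{t\le q}\Lambda_t>e^m\big)\le Cn\theta^2\epsilon^2/d^3+qe^{-m/2}.$$

Replace $M_t$ by an erasure symbol $\bot$ whenever $\Lambda_t>e^m$. The modified channel is dominated by $e^m\bigotimes_i(\bar f_i\mu_i)$ plus a unit mass at $\bot$, so it is $(m+1)$-bounded. Lemma 4 in dimension $d-1$ now gives
$$\mathrm{TV}((M,F),(M,-F))\le2\kappa+\frac4{d-1}.$$
Since $d\ge N/(q+1)$, we have $\theta^2/d^3\le C\gamma^2(q+1)^9/N$. As $q=O(\log N)$, the theorem follows. ∎

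### 6.4 Proof of Theorem 2

Proposition 1 supplies the term $s$. Put $B=\min\{s^2,p,1/\gamma\}$. Suppose that, for some rational $\beta\in(0,1/8)$ and infinitely many $s$, an efficient accurate protocol has $n\epsilon^2\gamma^2\le B^{1-6\beta}$.

Choose an admissible $N\sim B^{1-5\beta}$. Then (4) holds for large $s$. Take an instance of Conjecture 1, with $v$ normalized. With probability $1-o(1)$, its support size $s'$ is at most $2N^{1/2+2\beta}$, which is both $o(s)$ and $o(N)$. Add independent Gaussian directions until the subspace $\mathcal V$ has dimension $r\asymp N/\log N$.

Run $\lceil\log N\rceil$ independent copies of the protocol on disjoint records from one call to the sampler. Together, the copies form one non-interactive protocol, and the distance in Theorem 1 is $o(1)$. With probability $1-o(1)$, some copy therefore has loss at most $0.01$.

For each copy, let $\hat v$ be the top eigenvector of the leading $N\times N$ block of its output projector. For a successful copy, this block is within $0.1$ of $vv^T$ in operator norm, so $\langle\hat v,v\rangle^2\ge0.8$. For each $\hat v$, solve the linear program
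$$\min\{\|x\|_1:\ x\in\mathcal V,\ \langle x,\hat v\rangle=1\}.$$
Keep the solution with the smallest value, and normalize it to a unit vector $x$. (The same rule selects among the polynomially many values of $s$ that correspond to this $N$.)

For a successful copy, $v/\langle v,\hat v\rangle$ is feasible. Every feasible point has Euclidean norm at least 1. Hence $\|x\|_1\le2\sqrt{s'}$.

Write $x=\alpha v+u$, with $u$ in the span of the $r-1\le N/2$ Gaussian directions. By Kashin's theorem, with probability $1-o(1)$, every $u$ in that span satisfies $\|u\|_1\ge c\sqrt N\|u\|$. Since $|\alpha|\le1+\|u\|$,
$$c\sqrt N\|u\|\le2\sqrt{s'}+(1+\|u\|)\sqrt{s'}.$$
Thus $\|u\|=o(1)$, and $x$ estimates $\pm v$ consistently. The procedure takes time $\mathrm{poly}(N)$, which contradicts Conjecture 1. ∎

### 6.5 Proof of Theorem 3

We take $n\gamma^2\ge1$, as (5) implies. There are then $O(L)$ scales, so the sketches have joint Euclidean sensitivity $O(\sqrt L)$. Step 2 is therefore $(\epsilon/2,\delta/2)$-LDP, and privacy follows by composition. (If $n\gamma^2<1$, the users omit Step 2.) Under (5), all dimensions and iteration counts are polynomial, and $k\xi^2\le c\gamma^2$. The error bound follows from the next two lemmas.

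**Lemma 5.** Under (5), with probability at least $0.9$, (2) holds and Step 3 gives $\|\sin\Theta(U,V)\|_F^2\le1/8$.

*Proof.* In case (a), we use [Vu et al., 2013, Theorem 3.1]: if the penalty level is at least $\max_{ij}|E_{ij}|$, then $\|Y-VV^T\|_F$ is at most $4s/\gamma$ times that level. Passing to the nearest rank-$k$ projector at most doubles the distance. The loss is thus at most $Cs\xi^2/\gamma^2$. In case (b), (1) bounds the loss by $Ck\|E\|^2/\gamma^2$. Both bounds are small by (2) and (5).

Consider case (c). Put $\lambda=\lambda_k$, so that $\gamma\le\lambda\le1/k$, and put $\sigma=CL/(\epsilon\sqrt n)$. We use a bounded number of events, each of which has probability as close to 1 as we wish if the constants are large. We choose $C_1$ after those constants, and the constant in (5) last.

Since $m_\ell\ge C_1L$, all the indicators in Step 2 equal one. At a fixed scale, dropping the index $\ell$,
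$$\tilde A=\Psi\Sigma\Psi^T+F_0+\sigma W .$$
Here $\|F_0\|_F^2\le C/n$, because $\mathbb E\|\Psi X\|^4\le3$. The matrix $W$ is standard symmetric Gaussian and independent of $\Psi$. For any fixed $\Sigma'\succeq0$ of trace at most 1, the usual Gaussian singular value bounds give
$$\|\Psi\Sigma'\Psi^T\|^{1/2}\le\|\Sigma'\|^{1/2}+\frac C{\sqrt m},\qquad\sqrt\lambda\,\sigma_{\min}(\Psi V)\ge\sqrt\lambda-\frac C{\sqrt m},\qquad\|W\|\le C\sqrt m. \tag{10}$$

*Choice of scale.* Apply (10) at scale $\gamma$, taking $\Sigma'$ to be $\Sigma$ with its top $k-1$ components removed. Here $1/m\le\gamma/C_1$, and (5) gives $\sigma\sqrt m\le c\gamma$. By Weyl's inequality, $\lambda_k(\tilde A_\gamma)\in[0.8\lambda,1.2\lambda]$. So the chosen scale is one of the at most two scales in $[0.8\lambda,2.4\lambda]$. Fix either of them.

*Eigenvectors of the sketch.* Split $\Psi\Sigma\Psi^T=A_V+A_\perp$ according to the top $k$ eigencomponents of $\Sigma$ and the rest. Let $\Pi$ project onto $\operatorname{col}(\Psi V)$. Since $m\ge0.8C_1k\lambda/\gamma^2$, (10) gives
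$$A_V\succeq(\lambda-\gamma/4)\Pi,\qquad\|A_\perp\|\le\lambda-3\gamma/4 .$$
Also $\operatorname{tr}(A_V+A_\perp)\le C$. The projector $\Pi$ is uniform and independent of $A_\perp$, so
$$\mathbb E\big[\|A_\perp\Pi\|_F^2\mid A_\perp\big]=\frac km\|A_\perp\|_F^2\le\frac{Ck\lambda}m .$$
Put $A^0=A_V+\Pi^\perp A_\perp\Pi^\perp$. Then $\tilde A=A^0+F_1+\sigma W$, with $\|F_1\|_F^2\le C(k\lambda/m+1/n)$.

Let $\hat\Pi$ be the top-$k$ projector of $\tilde A$, and put $\Delta=\hat\Pi-\Pi$. Let $P_0$ be the spectral projector of $A^0$ for eigenvalues at most $\lambda/2$. Then $P_0\Pi=0$ and $\operatorname{rank}P_0^\perp\le C/\lambda$.

The matrix $A^0-(\lambda-\gamma/4)I$ is nonnegative on the range of $\Pi$, at most $-\gamma/2$ on its complement, and at most $-\lambda/4$ on the range of $P_0$. We also have $\operatorname{tr}\Delta=0$, $\operatorname{tr}(\Pi^\perp\hat\Pi)=\|\Delta\|_F^2/2$ and $\operatorname{tr}(P_0\hat\Pi)=\|P_0\Delta\|_F^2$. Together with the optimality of $\hat\Pi$, these facts give
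$$\tfrac18\big(\gamma\|\Delta\|_F^2+\lambda\|P_0\Delta\|_F^2\big)\le-\langle A^0,\Delta\rangle\le\langle F_1+\sigma W,\Delta\rangle .$$

Write $\Delta=P_0^\perp\Delta P_0^\perp+P_0\Delta+P_0^\perp\Delta P_0$. Each term has rank at most $2k$, and $\|P_0^\perp WP_0^\perp\|\le C/\sqrt\lambda$. Hence
$$|\langle W,\Delta\rangle|\le C\sqrt k\,\big(\lambda^{-1/2}\|\Delta\|_F+\sqrt m\,\|P_0\Delta\|_F\big).$$
By Young's inequality,
$$\|\Delta\|_F^2\le\frac C{\gamma^2}\Big(\frac{k\lambda}m+\frac1n+\frac{k\sigma^2}\lambda+\frac{k\sigma^2m\gamma}\lambda\Big)\le\frac C{C_1}+\frac{CC_1\sigma^2}{\gamma^2}\Big(\frac{k^2}\gamma+ksL\Big).$$
By (5), this is an arbitrarily small constant.

*Decoding.* Since $m\ge C_1sL$, the matrix $\Psi$ has restricted isometry constant at most $0.1$ at order $4s$. For such a matrix, $t$ iterations of CoSaMP on $\Psi x+e$, with $x$ $s$-sparse, give error at most $2^{-t}\|x\|+15\|e\|$ [Needell and Tropp, 2009].

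Let $\hat Y$ hold the top $k$ eigenvectors of $\tilde A$. Write $\Pi\hat Y=\Psi U^*$, with $\operatorname{col}(U^*)\subseteq\operatorname{col}(V)$. The columns of $U^*$ are $s$-sparse, and $\sigma_{\min}(U^*)\ge0.8$. The decoded matrix is within $15\|\Delta\|_F+2\sqrt k/n$ of $U^*$ in Frobenius norm. Its column space therefore has loss at most $1/8$. ∎

**Lemma 6.** Suppose (2) holds, $k\xi^2\le c\gamma^2$, and the initial loss is at most $1/8$. Then Step 4 ends with loss at most $Ck\xi^2/\gamma^2$.

*Proof.* Put $\Phi(U)=-\log|\det V^TU|$ and $\varsigma=\|\sin\Theta(U,V)\|_F$. Initially $\Phi\le1/4$. As long as this holds,
$$\varsigma^2\le2\Phi\le\|\tan\Theta\|_F^2\le2\varsigma^2\le1 .$$
Let $D=U-V(U^TV)^{-1}$. Then $\|D\|_F=\|\tan\Theta\|_F$, and $D$ agrees with $U$ outside the row support of $V$. Moreover,
$$V^T\big(U+\eta(I-UU^T)G\big)=V^TU\,(I-\eta D^TG).$$
The Gram matrix of the updated columns is $I+\eta^2G^T(I-UU^T)G$, and $\|G\|_F\le6p\sqrt k$. Expanding the two log-determinants, the next iterate $U^+$ satisfies
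$$\Phi(U^+)\le\Phi(U)+\eta\langle D,G\rangle+C\eta k\xi^2. \tag{11}$$

We bound the three parts of $\langle D,G\rangle$.

- By (1), $\langle D,\Sigma U\rangle=\operatorname{tr}(U^T\Sigma U)-\operatorname{tr}(V^T\Sigma V)\le-\gamma\varsigma^2$.
- Sort the rows of any matrix $A$ by norm into blocks of size $s$. The Frobenius norms of the blocks sum to at most $\|A\|_\star$. So (2) gives $\langle D,EU\rangle\le\xi\|D\|_\star\|U\|_\star$.
- Separating the rows in the support of $V$ gives $\langle D,\operatorname{sgn}U\rangle\ge\|D\|_{2,1}-2\sqrt s\|D\|_F$.

Therefore
$$\langle D,G\rangle\le-\gamma\varsigma^2+\xi\|U\|_\star\big(5\|D\|_F-\|D\|_{2,1}/\sqrt s\big).$$
If the bracket is positive, then $\|U\|_{2,1}\le\sqrt{sk}+\|D\|_{2,1}\le\sqrt s(\sqrt k+5)$, so $\|U\|_\star\le7\sqrt k$. In every case,
$$\langle D,G\rangle\le-\gamma\varsigma^2+C\sqrt k\,\xi\varsigma\le-\gamma\Phi/2+Ck\xi^2/\gamma .$$
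Now (11) gives $\Phi(U^+)\le(1-\eta\gamma/2)\Phi(U)+C\eta k\xi^2/\gamma$. This preserves $\Phi\le1/4$, and iterating it proves the lemma. ∎

### 6.6 Proof of Theorem 4

The message of user $t+1$ has sensitivity $2b_t$, so privacy follows from the Gaussian mechanism.

Put $\omega^2=sL^4/(n\epsilon^2\gamma^2)$. By assumption, $\omega^2L$ is a small constant and $\eta\le1$. Define
$$y_t=\frac{u_t}{(1+\eta\lambda_1)^t},\qquad B=\frac{I+\eta\Sigma}{1+\eta\lambda_1},\qquad\Pi=I-vv^T .$$
Then $Bv=v$ and $\|B\Pi\|\le e^{-\eta\gamma/2}$. We can write
$$y_{t+1}=By_t+\zeta_{t+1}+\beta_{t+1},$$
where $\beta_{t+1}$ is the clipping bias and $\zeta_{t+1}$ is a martingale difference. Given the past, $\langle x,\zeta_{t+1}\rangle$ is sub-Gaussian with variance proxy $C\eta^2L^2\|y_t\|_{(s)}^2\|x\|^2/\epsilon^2$.

Let $h_t=8+10\sqrt{sL}\,e^{-\eta\gamma t/4}$. Call a vector $y$ *good at time $t$* if

1. $0.01\le|\langle v,y\rangle|\le4$;
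2. $\|y\|_{(s)}\le h_t$;
3. $\Pr_{X\sim P}(|\langle X,y\rangle|>10\sqrt L)\le e^{-10L}$.

Suppose $y_t$ is good. Then $\|y_t\|_{(s)}\ge|\langle v,y_t\rangle|\ge0.01$, so clipping occurs only on the event in condition 3. Hence $\|\beta_{t+1}\|\le\sqrt p\,h_0e^{-10L}\le e^{-5L}/n$.

Let $\tau$ be the first time at which $y_t$ is not good. Define
$$\tilde y_t=B^ty_0+M_t+\sum_{j\le t}\mathbf 1\{j\le\tau\}B^{t-j}\beta_j,\qquad M_t=\sum_{j\le t}\mathbf 1\{j\le\tau\}B^{t-j}\zeta_j .$$
The indicators are predictable, and $\tilde y_t=y_t$ for $t\le\tau$. The bias sum has norm at most $e^{-5L}$. We also have
$$\sum_{j<n}h_j^2\le Csn,\qquad\sum_{j\le t}e^{-\eta\gamma(t-j)}h_{j-1}^2\le\frac{Ch_t^2}{\eta\gamma}.$$
So $\langle x,M_t\rangle$ has variance proxy $C\omega^2$ for every fixed $\|x\|\le1$. Each coordinate of $\Pi M_t$ has variance proxy $C\omega^2h_t^2/(sL)$.

By a union bound, with probability at least $0.95$, we have $0.02\le|\langle v,y_0\rangle|\le3$ and, for all $t\le n$,
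$$|\langle v,M_t\rangle|\le C\omega\sqrt L,\qquad\|\Pi M_t\|_{(s)}\le C\omega h_t,\qquad\|B^t\Pi y_0\|_{(s)}\le3\sqrt{sL}\,e^{-\eta\gamma t/2}. \tag{12}$$
These bounds imply conditions 1 and 2 for every $\tilde y_t$.

For each fixed $\|x\|\le1$, the Gaussian and martingale tail bounds give $\Pr(|\langle x,\tilde y_t\rangle|>10\sqrt L)\le e^{-13L}$. By Fubini's theorem and Markov's inequality, condition 3 fails for $\tilde y_t$ with probability at most $e^{-3L}$.

Thus, with probability at least $0.9$, (12) holds and all the $\tilde y_t$ are good. Since $y_\tau=\tilde y_\tau$, this forces $\tau>n$.

At $t=n$, (12) gives $\|\Pi y_n\|_{(s)}\le C\omega$. Keeping the $s$ largest entries of $y_n$ yields a vector within $3\|\Pi y_n\|_{(s)}$ of the $s$-sparse vector $\langle v,y_n\rangle v$. As $|\langle v,y_n\rangle|\ge0.01$, we conclude that $\sin\Theta(\hat v,v)\le C\omega$. ∎
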